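# Bipartite Ranking From Multiple Labels: On Optimal Scorers Without Berry–Esseen

Claude

*Autonomous unpublished manuscript*

## Abstract

Lukasik et al. (2025) showed that, when instances are ranked against several binary labels, a weighted sum of class probabilities is the right scorer. It is *exactly* optimal under loss aggregation and under label aggregation with linear costs. It is *nearly* optimal, with an explicit error bound, under label aggregation with uniform costs and conditionally independent labels. We give short, self-contained proofs of all three statements. The exact ones follow from one classical symmetry. The error bound previously rested on the Berry–Esseen theorem with a small numerical constant. We obtain the same bound, for arbitrary weights, by comparing two random perturbations of a Bernoulli sum. The argument needs no Fourier analysis, smoothing inequality or induction.

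## 1 Introduction

In bipartite ranking, a scorer is judged by its *area under the ROC curve* (*AUC*), the probability that it places a positive instance above a negative one. With several binary labels, one may add up the per-label AUCs (*loss aggregation*), or add up the labels and rank against their sum (*label aggregation*).

Lukasik et al. (2025) determine the optimal scorers for both methods in their Propositions 5.2 and 5.4, which they identify as their main results. Their Theorem C.1, the only statement they label a theorem, treats the harder case of uniform costs, where a closed form is unavailable in general. Its proof passes to a Gaussian surrogate objective and controls the error by the Berry–Esseen theorem. The constants given by short proofs of that theorem are too large for this purpose (§5.2). This leads one to ask: *how much probability theory does the ranking result need?*

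| Objective | Guarantee | Earlier proof uses | Present proof uses |
|---|---|---|---|
| Loss aggregation | Exact | Bayes' rule, relaxation to pairwise scorers | Exchange of two samples |
| Label aggregation, linear costs | Exact | Multipartite theory of Uematsu and Lee | The same exchange |
| Label aggregation, uniform costs | Explicit gap | Gaussian surrogate, Berry–Esseen | The same exchange, two zero-bias steps |

*Table 1: The three guarantees and the tools behind them.*

Our contributions are the following (cf. Table 1).

(i) We read off both exact characterizations, and Pareto optimality, from a single identity (§4). This part streamlines known ideas.

(ii) We prove the uniform-cost bound with its original constants and without the Berry–Esseen theorem (§5). This is the main simplification. Its key step is a counting argument with two cases (Lemma A.3).

All proofs are in the appendices, and none of them relies on a cited result.

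## 2 Background and Notation

Let $X$ be a random instance with labels $Y^{(1)},\dots,Y^{(K)}\in\{0,1\}$. Write
$$\eta^{(k)}(x)=\mathbf P(Y^{(k)}=1\mid X=x),\qquad \pi^{(k)}=\mathbf P(Y^{(k)}=1)\in(0,1).$$
Primes denote an independent copy of the labelled sample.

A *scorer* is a measurable real function $f$ of the instance. With $\operatorname{sgn}0=0$, put
$$\Delta f=f(X)-f(X'),\qquad s_f=\operatorname{sgn}\Delta f,\qquad H(z)=\tfrac12(1+\operatorname{sgn}z).$$

**Definition 2.1 (Per-label AUC).** $\mathrm{AUC}_k(f)=\mathbb E[H(\Delta f)\mid Y^{(k)}>Y'^{(k)}]$.

A scorer is *Bayes-optimal* for an objective if it maximizes that objective over all scorers. It is *Pareto optimal* if no scorer increases some $\mathrm{AUC}_k$ without decreasing another.

## 3 The Aggregated Objectives

Fix weights $a_1,\dots,a_K\ge0$. The following objectives are those of Lukasik et al. (2025).

**Definition 3.1 (Loss aggregation).** $\mathrm{AUC}_{\rm LoA}(f)=\sum_k a_k\,\mathrm{AUC}_k(f)$.

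**Definition 3.2 (Label aggregation).** Let $Z=\sum_k a_k(Y^{(k)}-Y'^{(k)})$ be the difference of the aggregated labels, and suppose $\mathbf P(Z\neq0)>0$. The objectives with *linear* and *uniform* costs are
$$\mathrm{AUC}_{\rm lin}(f)=\mathbb E[Z\,H(\Delta f)\mid Z>0],\qquad \mathrm{AUC}_{\rm unif}(f)=\mathbb E[H(\Delta f)\mid Z>0].$$

## 4 Exactly Optimal Scorers

We begin with the two objectives that can be maximized in closed form. The labels may be arbitrarily dependent.

**Theorem 4.1 (Lukasik et al., 2025, Propositions 5.2 and 5.4).** *Consider either*

(a) *the objective $\mathrm{AUC}_{\rm LoA}$, with $\displaystyle\gamma=\sum_k\frac{a_k}{\pi^{(k)}(1-\pi^{(k)})}\,\eta^{(k)}$; or*

(b) *the objective $\mathrm{AUC}_{\rm lin}$, with $\gamma=\sum_k a_k\eta^{(k)}$.*

*A scorer $f$ is Bayes-optimal if and only if, almost surely,*
$$\gamma(X)>\gamma(X')\implies f(X)>f(X').\tag{1}$$
*Equivalently, $\gamma(X)=T(f(X))$ almost surely for some non-decreasing $T$. If all $a_k>0$, every such $f$ is Pareto optimal.*

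The original statements leave null sets implicit. They must be allowed, since altering $f$ on a null set changes no AUC. The form $\gamma=T\circ f$ shows that (1) holds for *all* pairs of instances outside one null set.

"Label dictatorship" is an immediate consequence. Suppose $K=2$, the labels are deterministic, and the coefficients in (a) satisfy $\alpha^{(1)}>\alpha^{(2)}$. Then $\eta^{(1)}(x)>\eta^{(1)}(x')$ forces $\gamma(x)-\gamma(x')\ge\alpha^{(1)}-\alpha^{(2)}>0$, whatever the second label is.

## 5 Nearly Optimal Scorers Under Uniform Costs

### 5.1 The optimality gap

Define
$$v_k=\eta^{(k)}(X)\big(1-\eta^{(k)}(X)\big)+\eta^{(k)}(X')\big(1-\eta^{(k)}(X')\big),$$
$$\sigma^2=\sum_k a_k^2v_k,\qquad \Lambda=\sigma^{-3}\sum_k a_k^3v_k.$$
When $\sigma=0$ the ratio is undefined, and we set $\Lambda=1$.

**Theorem 5.1 (Lukasik et al., 2025, Theorem C.1).** *Suppose all $a_k>0$, the labels are independent given $X$, and $t=\mathbb E\Lambda<1$. Let $\tilde f=\phi\circ\gamma$, where $\gamma=\sum_k a_k\eta^{(k)}$ and $\phi$ is strictly increasing. Then every scorer $f$ satisfies*
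$$\mathrm{AUC}_{\rm unif}(f)-\mathrm{AUC}_{\rm unif}(\tilde f)\le\frac{2t}{1-t}.$$

The condition $t<1$ is implicit in the original, whose right side is otherwise undefined or negative.

If all $a_k=1$ and all $\eta^{(k)}$ take values in $[c,1-c]$ for a fixed $c>0$, then $\Lambda=1/\sigma\le(2c(1-c)K)^{-1/2}$. The gap is therefore $O(K^{-1/2})$, which is their Corollary C.2.

Only two facts about Bernoulli sums are needed: their atoms are small, and their mean is nearly a median.

**Proposition 5.2.** *Let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables with means $p_j=1-q_j$. Let $b_j>0$ satisfy $\sum_j b_j^2p_jq_j=1$, and put*
$$W=\sum_j b_j(\xi_j-p_j),\qquad L=\sum_j b_j^3p_jq_j.$$
*Then*

(a) *$\mathbf P(W=x)\le L$ for every real $x$;*

(b) *$|\mathbb E\operatorname{sgn}W|\le2L$.*

The idea is to move $W$ by a short random step so that the result has density at most $1/2$. For Bernoulli sums, the *length* of this step can be made independent of $W$. The difficulty is to bound the chance that the step crosses zero, since unequal weights allow occasional long steps. We handle this by taking two steps from the same starting point, and using the length of each as a window for the endpoint of the other.

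### 5.2 Contrasting the proofs

The Berry–Esseen theorem with constant $C_0$ concerns sums of independent centered variables $\zeta_j$ of total variance one. It bounds the uniform distance between their distribution function and the standard normal one by $C_0\sum_j\mathbb E|\zeta_j|^3$.

The original proof applies it with $C_0=1$, together with the estimate $\eta^2+(1-\eta)^2\le\frac12$. That estimate fails unless $\eta=\frac12$.

The slip can be repaired. Berry–Esseen bounds both quantities in Proposition 5.2 by $2C_0L$, and the reduction in Appendix B then bounds the gap by $2C_0t/(1-2C_0t)$ when $2C_0t<1$. Theorem 5.1 is trivial for $t\ge1/3$, so $C_0\le3/4$ suffices. The refined constant $0.5583$ of Shevtsova (2013) meets this requirement. The constants $7.1$ (Chen, 2014) and $4.1$ (Chen and Shao, 2001), obtained by Stein's method, do not.

In our proof, about a page of elementary argument replaces this whole dependency. The Gaussian surrogate objective is replaced by one pointwise inequality, (8).

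## 6 Related Work

**Bipartite and multipartite ranking.** Conditioning on a pair of instances and symmetrizing is classical. Clémençon et al. (2008) use it to obtain the excess-risk formula for one binary label, and our Lemma A.1 is a variant of their computation. The symmetrization also appears in the helper lemmas of Lukasik et al. (2025). Optimality of the conditional mean under linear costs is due to Uematsu and Lee (2015). Clémençon et al. also note that the regression function ranks optimally under independent symmetric noise. Our reduction for Theorem 5.1 is a quantitative form of that remark.

**Stein's method.** The differential equation in the proof of Proposition 5.2(b) is that of Stein (1972). The random step is the zero-bias coupling of Goldstein and Reinert (1997). Bounding the mass of an interval with a ramp function is the standard device of the concentration approach (Chen and Shao, 2001).

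**Short proofs of Berry–Esseen.** The closest argument to ours is the zero-bias proof in Chen (2014, §2.3). It controls crossings by a leave-one-out concentration inequality, proved with a truncation and a variance estimate. Lemma A.3 takes the place of that step for Bernoulli sums, and we have not seen its two-step comparison elsewhere. Goldstein (2005) treats bounded couplings, which here give a bound in terms of $\max_jb_j$ rather than the weighted average $L$. Vershynin (2026) gives a recent account of the Fourier proof and of Bolthausen's proof. These works cover general summands and all thresholds, whereas we prove only what ranking requires.

## 7 Conclusion and Future Work

One symmetry yields the optimal scorers for loss aggregation and for label aggregation with linear costs. Combined with a direct estimate for Bernoulli sums, it also yields the uniform-cost bound. We have not optimized the constant in Proposition 5.2(b). It would be interesting to find its best value, and to extend the two-step comparison to weakly dependent labels.

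# Appendix

## A Helper results

**Lemma A.1 (Exchange).** *Let $R$ be a bounded function of the two labelled samples that changes sign when they are exchanged, with $\mathbf P(R\ne0)>0$. Then*
$$\mathbb E[R\,H(\Delta f)\mid R>0]=\frac{\mathbb E|R|+\mathbb E[R\,s_f]}{2\,\mathbf P(R\neq0)}.$$

*Proof.* The variable $|R|+Rs_f$ is unchanged by the exchange, vanishes on $\{R=0\}$, and equals $2RH(\Delta f)$ on $\{R>0\}$. The exchange maps $\{R>0\}$ to $\{R<0\}$. So the variable has mean $4\,\mathbb E[RH(\Delta f)\mathbf 1(R>0)]$, while $2\mathbf P(R\ne0)=4\mathbf P(R>0)$. ∎

For the next two lemmas, take the setting of Proposition 5.2 and put $\beta=\mathbb E|W|$. Since $\mathbb EW^2=1$, we have $\beta\le1$.

Draw indices $I_1,I_2$ with $\mathbf P(I_i=j)=b_j^2p_jq_j$, and uniform variables $U_1,U_2$ on $[0,1]$. Take all four independent of each other and of $(\xi_j)$. For $i=1,2$, define a step length and an endpoint by
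$$D_i=b_{I_i}U_i,\qquad W_i=W+(1-2\xi_{I_i})D_i.$$
Thus $|W_i-W|=D_i$ and $\mathbb ED_i=L/2$. The variables $W,D_1,D_2$ are independent, and $D_2$ is independent of $W_1$.

**Lemma A.2 (Zero bias; Goldstein and Reinert, 1997).** *For every Lipschitz function $g$ and every interval $J$ of length $|J|$,*
$$\mathbb E[Wg(W)]=\mathbb E\,g'(W_1),\tag{2}$$
$$\mathbf P(W_1\in J)\le\beta|J|/2.\tag{3}$$

*Proof.* The variable $V_j=W-b_j\xi_j$ is independent of $\xi_j$, so
$$\mathbb E[Wg(W)]=\sum_j b_j\,\mathbb E[(\xi_j-p_j)g(W)]=\sum_j b_j^2p_jq_j\;\mathbb E\,\frac{g(V_j+b_j)-g(V_j)}{b_j}.$$
Given $\xi_1,\dots,\xi_n$ and $I_1=j$, the point $W_1$ is uniform on $[V_j,V_j+b_j]$, for either value of $\xi_j$. The last sum is therefore $\mathbb Eg'(W_1)$.

For (3), take $g'=\mathbf 1_J$ with $g$ vanishing at the midpoint of $J$, so that $|g|\le|J|/2$. ∎

**Lemma A.3 (Crossing).** $\mathbf P(W_1<0\le W)\le\frac34\beta L$.

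*Proof.* Let $C_i=\{W_i<0\le W\}$. Put
$$N_1=\mathbf 1(|W_1|\le D_2)+\mathbf 1(-D_2\le W_1<0),$$
and define $N_2$ by exchanging the indices. We claim that $\mathbf 1_{C_1}+\mathbf 1_{C_2}\le N_1+N_2$. There are two nontrivial cases.

- *Both events occur.* Say $D_1\le D_2$. Then $-D_2\le W-D_1\le W_1<0$, so $N_1=2$.
- *Exactly one occurs.* Then one of $W_1,W_2$ is negative and the other is not, so $|W_1|+|W_2|=|W_1-W_2|\le D_1+D_2$. Hence $|W_1|\le D_2$ or $|W_2|\le D_1$.

By symmetry, the claim gives $\mathbf P(C_1)\le\mathbb EN_1$. Conditioning on $D_2$ and applying (3) gives
$$\mathbb EN_1\le\tfrac\beta2\,\mathbb E[2D_2+D_2]=\tfrac34\beta L.\qquad∎$$

## B Proofs of the results in §4 and §5

**Proof of Theorem 4.1.** Apply Lemma A.1 to $R=Y^{(k)}-Y'^{(k)}$ and to $R=Z$, and condition on $(X,X')$. This gives
$$\mathrm{AUC}_k(f)=\frac12+\frac{\mathbb E[s_f\,\Delta\eta^{(k)}]}{4\pi^{(k)}(1-\pi^{(k)})},\qquad
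\mathrm{AUC}_{\rm lin}(f)=\frac{\mathbb E|Z|+\sum_k a_k\mathbb E[s_f\,\Delta\eta^{(k)}]}{2\,\mathbf P(Z\ne0)}.\tag{4}$$
In both (a) and (b), the objective is thus an increasing affine function of $\mathbb E[s_f\Delta\gamma]$. Now $s_f\Delta\gamma\le|\Delta\gamma|$, with equality for $f=\gamma$. So $f$ is optimal exactly when equality holds almost surely, which by symmetry is (1).

If all $a_k>0$, then (4) writes either objective as a constant plus a combination of the $\mathrm{AUC}_k$ with positive coefficients. Its maximizers are therefore Pareto optimal.

It remains to check the reformulation of (1). Clearly $\gamma=T\circ f$ almost surely implies (1). Conversely, let $F$ and $G$ be the distribution functions of $f(X)$ and $\gamma(X)$. Set $Q(p)=\inf\{z\ge0:G(z)\ge p\}$ and $T=Q\circ F$.

By (1), almost surely $f(X')\le f(X)$ implies $\gamma(X')\le\gamma(X)$. Integrating over $X'$ gives $F(f(X))\le G(\gamma(X))$, and hence $T(f(X))\le\gamma(X)$, almost surely. On the other hand, $F(f(X))$ stochastically dominates a uniform variable, so $\mathbb E\,T(f(X))\ge\int_0^1Q=\mathbb E\gamma(X)$. Thus $T(f(X))=\gamma(X)$ almost surely. ∎

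**Proof of Proposition 5.2.** (a) The event $\{D_1\le D_2\}$ has probability at least $\frac12$ and is independent of $W$. By (3),
$$\tfrac12\mathbf P(W=x)\le\mathbf P(|W_1-x|\le D_2)\le\beta\,\mathbb ED_2\le L/2.$$

(b) For $r\ge0$, define the Mills ratio and its negative derivative,
$$M(r)=\int_0^\infty e^{-ru-u^2/2}\,du,\qquad h(r)=-M'(r)=\int_0^\infty u\,e^{-ru-u^2/2}\,du.$$
Both are positive and decreasing, and
$$h(r)+rM(r)=\int_0^\infty(u+r)e^{-ru-u^2/2}\,du=1.$$
In particular $h\le1$. The Lipschitz function $g(w)=-M(|w|)$ has derivative $\kappa(w)=\operatorname{sgn}(w)\,h(|w|)$ away from $0$. Moreover, $\kappa(w)-wg(w)=\operatorname{sgn}w$ for every $w$, including $0$. So (2) gives
$$\mathbb E\operatorname{sgn}W=\mathbb E[\kappa(W)-\kappa(W_1)].\tag{5}$$

For all $w$ and all $y\neq0$, we have
$$\kappa(w)-\kappa(y)\le2\cdot\mathbf 1(y<0\le w)+|w-y|\,M(|w|).\tag{6}$$
Indeed, the left side is at most $2$ if $y<0\le w$, and it is negative if $w\le0<y$. If $w$ and $y$ have the same sign, (6) follows because, for $0<r\le s$,
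$$0\le h(r)-h(s)=sM(s)-rM(r)\le(s-r)M(s)\le(s-r)M(r).$$

Next, insert $e^{-ru}\le1-ru+r^2u^2/2$ into the definition of $M$. Since $\sqrt{\pi/2}<\frac43$, this gives
$$M(r)\le\tfrac43\big(1+\tfrac{r^2}2\big)-r,\qquad\text{and so}\qquad \mathbb E\,M(|W|)\le2-\beta.\tag{7}$$

Recall that $W_1\ne0$ almost surely by (3), and that $|W-W_1|=D_1$ is independent of $W$. Combining (5), (6), (7) and Lemma A.3,
$$\mathbb E\operatorname{sgn}W\le\tfrac32\beta L+\tfrac L2(2-\beta)=(1+\beta)L\le2L.$$
Replacing each $\xi_j$ by $1-\xi_j$ turns $W$ into $-W$ and preserves $L$. This gives the lower bound. ∎

**Proof of Theorem 5.1.** Write $Z=m+N$, where $m=\mathbb E[Z\mid X,X']=\Delta\gamma$. Note that $s_{\tilde f}=\operatorname{sgn}m$.

Condition on $(X,X')$. If $\sigma>0$, then $N/\sigma$ is a sum as in Proposition 5.2. Its $2K$ independent Bernoulli variables are $Y^{(k)}$ and $1-Y'^{(k)}$, each with weight $a_k/\sigma$, and $L=\Lambda$. Hence
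$$\mathbf P(Z=0\mid X,X')\le\Lambda,\qquad \big|\mathbb E[\operatorname{sgn}N\mid X,X']\big|\le2\Lambda.$$
Both bounds also hold if $\sigma=0$, since then $N=0$ and $\Lambda=1$. In particular, $\mathbf P(Z\ne0)\ge1-t$.

Pointwise, we have
$$(s_f-\operatorname{sgn}m)\,(\operatorname{sgn}Z-\operatorname{sgn}N)\le0.\tag{8}$$
For $m>0$, the first factor is nonpositive and the second is nonnegative. For $m<0$ the reverse holds, and for $m=0$ the second factor vanishes.

Now apply Lemma A.1 with $R=\operatorname{sgn}Z$, followed by (8). Since $s_f-\operatorname{sgn}m$ is a function of $(X,X')$ of absolute value at most $2$,
$$\mathrm{AUC}_{\rm unif}(f)-\mathrm{AUC}_{\rm unif}(\tilde f)
=\frac{\mathbb E[(s_f-\operatorname{sgn}m)\operatorname{sgn}Z]}{2\,\mathbf P(Z\ne0)}
\le\frac{\mathbb E[(s_f-\operatorname{sgn}m)\operatorname{sgn}N]}{2\,\mathbf P(Z\ne0)}
\le\frac{4\,\mathbb E\Lambda}{2(1-t)}=\frac{2t}{1-t}.\qquad∎$$
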